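# Optimal Rate Exponents for Event-Triggered Distributed Optimization with Superlinear Subgradients and Predetermined Step-Sizes

Claude

*Autonomous unpublished manuscript*

This paper determines how fast the event-triggered distributed subgradient algorithm of Lü and Li can converge when subgradients are unbounded. The network is weight-balanced and uniformly strongly connected, the triggering thresholds are square-summable, and one predetermined step-size sequence must serve all initial states. If subgradients grow at most like $\|x\|\ln^b\|x\|$, the best decay exponent of the objective error after $T$ iterations, in the worst case over all dimensions, is $\min\{1/2,\,1/(2b+1)\}$. The lower bound holds for every bounded positive step-size sequence, monotone or not. It is attained, up to a factor $\ln^2T$, by a staircase sequence that is nonincreasing, nonsummable, and square-summable. Among sequences that have these three properties and keep all trajectories bounded, the best rate under superlinear polynomial growth is $(\ln\ln T)^{-1/2+o(1)}$. Finally, the example simulated by Lü and Li belongs to the class $b=1$, whose exponent is $1/3$.

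## 1. Introduction

Since the work of Nedić and Ozdaglar [2], distributed subgradient methods have mostly been analyzed for objectives with bounded subgradients. Under this assumption, Nedić and Olshevsky [3] obtained the rate $O(\ln T/\sqrt T)$ over time-varying digraphs. Lü and Li [1] proved convergence of an event-triggered method over balanced digraphs and left its rate open. Kim and Choi [4] later gave rates for event-triggered gradient-push. The example simulated in [1], however, violates the boundedness assumption of that paper: its gradient grows like $\|x\|\ln\|x\|$. This raises the question of how good a theorem covering such objectives can be.

The closest results for the unmodified iteration assume linear growth. Under that condition, Li et al. [5] proved convergence over random networks, and Wu et al. [6] analyzed the last iterate. Beyond linear growth, diminishing step-sizes can cause divergence; see Asi and Duchi [7] and Patel and Berahas [8]. Grimmer [9] and Li et al. [10] avoid this in the centralized setting by normalizing the subgradient, which makes the step depend on the state. For predetermined steps and Lipschitz objectives, Kornowski and Shamir [11] showed that not knowing the horizon costs a logarithmic factor in the last iterate. To our knowledge, the optimal rate of predetermined steps under superlinear growth has not been determined, even for one agent.

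Our proofs use the max-of-coordinates functions of Nemirovski and Yudin [12], a localized form of an inequality of Goujaud et al. [13, Theorem 2.6], and the scalar overshoot argument of [7].

*Contributions.* First, we prove that, under growth $\|x\|\ln^b\|x\|$, no bounded step-size sequence has worst-case error $o(T^{-1/(2b+1)})$ on every ball of initial states. For $b>1/2$, this exceeds the classical lower bound $T^{-1/2}$ by a power of $T$. Second, for $b\ge1/2$ we construct steps, admissible in [1], that attain this exponent and make all agents converge to one minimizer. Third, among admissible steps that keep trajectories bounded, we determine the best rate for polynomial growth.

Section 2 fixes the setting, and Section 3 proves the bounds. Section 4 treats the example of [1], and Section 5 concludes.

## 2. Preliminaries and Concepts

**2.1. Algebraic Graph Theory.** Agents $1,\dots,N$ communicate over digraphs with weights $w_{ij}(t)\ge0$ and Laplacians $L(t)$. For a gain $h>0$, put $A(t)=I-hL(t)$. The following assumption is in force throughout.

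*Assumption 1 (network).* Each $A(t)$ is doubly stochastic, with diagonal entries at least $\eta\in(0,1)$. The positive entries are uniformly bounded away from zero. For some $B$, the union of any $B$ consecutive graphs is strongly connected.

**2.2. Notations.** Norms are Euclidean, and $a_+=\max\{a,0\}$. Vectors of the agents are stacked by omitting the agent index, and $A(t)$ acts blockwise. The letters $c,C$ denote positive constants that may change from line to line.

**Lemma 2** (see [14]). *There are $C$ and $\chi\in(0,1)$ such that $\|A(t-1)\cdots A(s)\xi\|\le C\chi^{t-s}\|\xi\|$ whenever $t\ge s$ and $\sum_i\xi_i=0$.*

**2.3. Distributed Optimization Problem.** The agents minimize $f=\sum_if_i$, where each $f_i:\mathbb R^n\to\mathbb R$ is convex. The minimum $f^*$ is assumed to be attained. Let $\psi:[0,\infty)\to[1,\infty)$ be nondecreasing.

*Assumption 3 (subgradient growth).* For all $i$, $x$, and $v\in\partial f_i(x)$,
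$$\|v\|\le(1+\|x\|)\,\psi(\|x\|).$$

Our main case is
$$\psi(r)=K\ln^b(e+r),\qquad K\ge1,\quad b\ge0. \tag{1}$$

## 3. Main Results

### 3.1. Distributed Subgradient Algorithm

The algorithm of [1] is
$$x_i(t+1)=x_i(t)+h\sum_jw_{ij}(t)\big(\hat x_j(t)-\hat x_i(t)\big)-\gamma(t)v_i(t),\tag{2}$$
where $v_i(t)\in\partial f_i(x_i(t))$ is arbitrary and $\gamma(t)>0$ is the product $hg(t)$ of [1].

The broadcast state starts at $\hat x_i(0)=x_i(0)$. It is reset to $x_i(t)$ when $\|\hat x_i(t-1)-x_i(t)\|>\theta(t)$ and is otherwise unchanged. Hence $e_i=\hat x_i-x_i$ satisfies $\|e_i(t)\|\le\theta(t)$. We fix any thresholds $\theta(t)\ge0$ with $\sum_t\theta(t)^2<\infty$, which includes the geometric thresholds of [1].

The next assumption is that of [1]. We impose it only where stated.

*Assumption 4 (step-sizes).* The sequence $\gamma$ is nonincreasing, $\sum_t\gamma(t)=\infty$, and $\sum_t\gamma(t)^2<\infty$.

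Write $S(T)=\sum_{t<T}\gamma(t)$ and $\tilde x_i(T)=S(T)^{-1}\sum_{t<T}\gamma(t)x_i(t)$.

*Definition 5 (worst-case error).* A $(\psi,R)$-run is a trajectory of (2), in any dimension, such that Assumption 3 holds and the initial states and some minimizer all have norm at most $R$. The *error* of a trajectory at time $T$ is the minimum of $f-f^*$ over the convex hull of $\{x_i(t):i\le N,\ t\le T\}$. Its supremum over all $(\psi,R)$-runs is $\mathcal E_{\psi,R}(T)$.

A lower bound on this error applies to the last iterate, the best iterate, and every average.

*Remark 6.* Suppose that all agents have the same objective $F$, initial state, and subgradient choices. Then the coupling in (2) vanishes, and each agent follows
$$x(t+1)=x(t)-\gamma(t)v(t),\qquad v(t)\in\partial F(x(t)).\tag{3}$$
Since $f=NF$, lower bounds for (3) hold on every network and for all thresholds.

### 3.2. Lower Bound

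We give two constructions. The first defeats a sequence with few substantial steps. The second defeats a sequence with many, by using each of them to double the scale of the state.

**Lemma 7.** *Let $0<\varepsilon\le1$ and $E\subseteq\{0,\dots,T-1\}$ satisfy*
$$|E|\le\frac1{4\varepsilon^2},\qquad\sum_{t<T,\ t\notin E}\gamma(t)\le\frac1{4\varepsilon}.$$
*Then $\mathcal E_{\psi,2}(T)\ge\varepsilon/2$ for every $\psi$, and 1-Lipschitz objectives witness this bound.*

*Proof.* Put $E'=\{t\in E:\gamma(t)\ge\varepsilon\}$ and
$$\sigma(t)=1-\varepsilon\sum_{\tau<t,\ \tau\notin E'}\gamma(\tau).$$
For $t\le T$, the sum is at most $1/(4\varepsilon)+\varepsilon|E|\le1/(2\varepsilon)$. Hence $1/2\le\sigma(t)\le1$.

In the coordinates $s$ and $(z_\tau)_{\tau\in E'}$, define
$$F(s,z)=\max\Big\{0,\ \varepsilon s,\ \max_{\tau\in E'}z_\tau\Big\}.$$
This function is convex and 1-Lipschitz, with minimum $0$ at the origin. Start from $s=1$ and $z_\tau=\varepsilon\sigma(\tau)$, a point of squared norm at most $5/4$. At time $t<T$, use the gradient of the piece $z_t$ if $t\in E'$, and that of the piece $\varepsilon s$ otherwise.

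By induction, at time $t$ we have $s=\sigma(t)$ and
$$z_\tau=\varepsilon\sigma(\tau)\le\varepsilon\sigma(t)\quad(\tau\ge t),\qquad z_\tau=\varepsilon\sigma(\tau)-\gamma(\tau)\le0\quad(\tau<t).$$
Thus the chosen piece is always active. On the convex hull of the iterates, $F\ge\varepsilon s\ge\varepsilon/2$. ∎

**Lemma 8.** *Let $\psi$ be given by (1), and let $\gamma(t)\le\bar\gamma$ for all $t$, where $\bar\gamma\ge1$. Suppose that times $t_1<\dots<t_J$ and an integer $m\ge1$ satisfy*
$$\gamma(t_j)\ge2^{b+2}(j+m)^{-b},\qquad 1\le j\le J.\tag{4}$$
*Then, for $R=2^{m+2}$ and every $T\le4^J/(2\bar\gamma)$,*
$$\mathcal E_{\psi,R}(T)\ge\frac1{4\bar\gamma(t_J+1)}.$$

*Proof.* Put $r_j=2^{j+m}$ and $\varepsilon=1/(2\bar\gamma(t_J+1))\le1/2$. For $x=(s,z_1,\dots,z_{J+1})$, define
$$H_j(x)=\frac{2r_j}{\gamma(t_j)}(z_j-z_{j+1}-r_j),\qquad F(x)=\max\{0,H_1(x),\dots,H_J(x)\}+\varepsilon s_++\frac{(z_{J+1})_+}{r_{J+1}}.$$
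Then $F$ is convex and $F\ge0=F(0)$.

We first verify Assumption 3. The last two terms contribute at most $1$ to the norm of a subgradient. If $H_j$ is active at $x$, then $H_j(x)\ge0$. This gives $\|x\|\ge r_j/\sqrt2$ and therefore $\ln(e+\|x\|)\ge(j+m)/2$. By (4),
$$\|\nabla H_j\|=\frac{2\sqrt2\,r_j}{\gamma(t_j)}\le\frac{4\|x\|}{\gamma(t_j)}\le\|x\|\ln^b(e+\|x\|).$$
Every subgradient of the maximum is a convex combination of active gradients, so Assumption 3 holds.

Next, put
$$z^{(j)}=(-r_1,\dots,-r_{j-1},\,r_j,\,0,\dots,0),\qquad1\le j\le J+1.$$
Since $r_{k+1}=2r_k$, all the $H_k$ are nonpositive at $z^{(j)}$, and $H_j$ vanishes there when $j\le J$.

Start from $s=1$ and $z=z^{(1)}$, a point of norm at most $R$. For the maximum, choose the subgradient $\nabla H_j$ at time $t_j$ and zero at all other times. For each positive part, choose slope zero when its argument is nonpositive. Up to time $t_J$, the vector $z$ moves only at the times $t_j$, when it jumps from $z^{(j)}$ to $z^{(j+1)}$. These choices are therefore valid.

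For $t_J<t\le T$, the only coordinate of $z$ that moves is the last, and
$$z_{J+1}(t)\ge r_{J+1}-\bar\gamma T/r_{J+1}\ge r_{J+1}/2.$$
All the $H_k$ remain nonpositive, so zero remains a valid subgradient of the maximum.

Finally, $F$ dominates the linear function $\varepsilon s+z_{J+1}/r_{J+1}$. For $t\le t_J$, we have $s(t)\ge1/2$ and $z_{J+1}(t)=0$. For $t_J<t\le T$, we have $s(t)\ge-\bar\gamma\varepsilon\ge-1/2$, so the linear function is at least $(1-\varepsilon)/2$. It is thus at least $\varepsilon/2$ at every iterate, and hence on their convex hull. ∎

**Theorem 9** (lower bound). *Let $\psi$ be given by (1) with $b>0$, and put $\rho=1/(2b+1)$. For every bounded positive sequence $\gamma$, there is $R$ such that*
$$\limsup_{T\to\infty}T^{\rho}\,\mathcal E_{\psi,R}(T)\ge2^{-b-6}\rho.$$

*Proof.* Define
$$\kappa=2^{b+3},\qquad E=\{t:\gamma(t)\ge\kappa(t+1)^{\rho-1}\},\qquad E_T=E\cap[0,T),\qquad\varepsilon_T=\frac{\rho}{4\kappa}T^{-\rho}.$$
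Then
$$\sum_{t<T,\ t\notin E}\gamma(t)\le\frac{\kappa T^\rho}{\rho}=\frac1{4\varepsilon_T},\qquad T^{2\rho}\le\frac1{4\varepsilon_T^2}.$$
If $|E_T|\le T^{2\rho}$ for infinitely many $T$, Lemma 7 gives $\mathcal E_{\psi,2}(T)\ge\varepsilon_T/2$ for those $T$, as required.

Otherwise, $|E_T|>T^{2\rho}$ for all large $T$. List $E$ as $t_1<t_2<\cdots$. Taking $T=\lceil j^{1/(2\rho)}\rceil$ shows that $t_j+1\le2j^{1/(2\rho)}$ for all large $j$. Since $(1-\rho)/(2\rho)=b$, these $j$ satisfy
$$\gamma(t_j)\ge\kappa(t_j+1)^{\rho-1}\ge2^{b+2}j^{-b}.$$
Choose $m$ so large that (4) also holds for the finitely many remaining $j$. Lemma 8, with $R=2^{m+2}$ and $J=\lceil\log_4(2\bar\gamma T)\rceil$, now gives
$$\mathcal E_{\psi,R}(T)\ge c(\ln T)^{-b-1/2}$$
for all large $T$. In this case the upper limit is infinite. ∎

*Remark 10.* The hard objective and its dimension depend on $T$, but $R$ does not. In both constructions the iterates are distinct, so a single-valued subgradient rule realizes them. Boundedness of $\gamma$ excludes no sequence that guarantees convergence of the states, since that guarantee for $F(x)=|x|$ already requires $\gamma(t)\to0$.

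### 3.3. Convergence Analysis

Throughout this subsection, Assumption 4 holds. Constants may depend on the network, $\theta$, $\gamma$, $\psi$, and $R$, but not on the dimension or the particular $(\psi,R)$-run.

Take a minimizer $x^*$ with $\|x^*\|\le R$, and $v_i^*\in\partial f_i(x^*)$ with $\sum_iv_i^*=0$. Define
$$y_i=x_i-x^*,\qquad u_i=v_i-v_i^*,\qquad\lambda(r)=2(1+\|x^*\|)\,\psi(\|x^*\|+r),\qquad M=2\lambda(1).$$
For every point $x_i$ and every $v_i\in\partial f_i(x_i)$, Assumption 3 gives
$$\|u_i\|\le\lambda(\|y_i\|)(1+\|y_i\|).\tag{5}$$

**Lemma 11.** *If $r\ge1$ and $\|y_i\|\le r$, then $a_i=\langle u_i,y_i\rangle$ satisfies*
$$a_i\ge0,\qquad\|u_i\|\le a_i+M,\qquad\|u_i\|^2\le8\lambda(r)a_i+4M^2.$$

*Proof.* The convex function $\phi(y)=f_i(x^*+y)-f_i(x^*)-\langle v_i^*,y\rangle$ is nonnegative, and $u_i\in\partial\phi(y_i)$. Hence
$$a_i\ge\langle u_i,y'\rangle-\phi(y')\quad\text{for every }y'.$$
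Integrating (5) along rays gives $\phi(y')\le M$ for $\|y'\|\le1$, and $\phi(y')\le M+\lambda(r)\|y'\|^2$ for $\|y'\|\le r$. Taking $y'=0$, and then a unit vector along $u_i$, proves the first two claims.

The vector $y'=u_i/(2\lambda(r))$ has norm at most $r$ and yields $\|u_i\|^2\le4\lambda(r)(a_i+M)$. If $\|u_i\|\ge2M$, then $a_i\ge M$ and the third claim follows. Otherwise it is immediate. ∎

The next lemma shows that, once the step is small enough for the current state, the trajectory is confined forever.

**Lemma 12.** *There are constants $D\ge1$ and $t_*$ such that $Y(t)=\|y(t)\|+D$ has the following properties.*

*(a) $Y(t+1)\le\big(2+\gamma(t)\lambda(Y(t))\big)Y(t)$ for all $t$.*

*(b) If $\tau\ge t_*$ and $\gamma(\tau)\lambda(Y(\tau))\le\eta/8$, then $\|y(t)\|\le Y(\tau)$ for all $t\ge\tau$.*

*Proof.* Algorithm (2) reads
$$y(t+1)=A(t)y(t)-\gamma(t)u(t)+\zeta(t),\qquad\zeta(t)=(A(t)-I)e(t)-\gamma(t)v^*.$$
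The blocks of $\zeta(t)$ sum to zero, and $\|\zeta(t)\|\le C(\gamma(t)+\theta(t))$. By (5), $\|u\|\le\lambda(\|y\|)(\sqrt N+\|y\|)$. Since $\|A(t)\|\le1$, part (a) holds once $D\ge\sqrt N$ and $D\ge\sup_t\|\zeta(t)\|$.

For (b), define $\xi(0)=0$ and $\xi(t+1)=A(t)\xi(t)+\zeta(t)$. Lemma 2 gives
$$\|\xi(t)\|\le\pi(t):=C\sum_{s<t}\chi^{t-1-s}(\gamma(s)+\theta(s)).$$
The sequence $\pi$ is square-summable by Young's convolution inequality. Choose $t_*$ such that $\pi(t)\le1/2$ for $t\ge t_*$.

The vector $q=y-\xi$ satisfies $q(t+1)=A(t)q(t)-\gamma(t)u(t)$. Write $A(t)=\eta I+(1-\eta)P$ with $P$ doubly stochastic. Suppressing $t$ on the right, convexity of the squared norm gives
$$\|q(t+1)\|^2\le(1-\eta)\|Pq\|^2+\eta\Big\|q-\frac\gamma\eta u\Big\|^2\le\|q\|^2-2\gamma\langle u,q\rangle+\frac{\gamma^2}\eta\|u\|^2.$$

Suppose that $t\ge\tau$ and $\|y(t)\|\le r:=Y(\tau)$. By monotonicity, $\gamma(t)\lambda(r)\le\eta/8$. Lemma 11 then gives
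$$-2\gamma\langle u_i,q_i\rangle\le-2\gamma a_i+2\gamma\pi(a_i+M)\le-\gamma a_i+2M\gamma\pi,$$
$$\frac{\gamma^2}\eta\|u_i\|^2\le\gamma a_i+\frac{4M^2\gamma^2}\eta.$$
Consequently,
$$\|q(t+1)\|^2\le\|q(t)\|^2+N\big(2M\gamma(t)\pi(t)+4M^2\gamma(t)^2/\eta\big).\tag{6}$$
The last term has a sum over all $t$ of at most a constant $\Sigma$, which is independent of $D$. Take $D\ge1+\sqrt\Sigma$. If (6) holds at the times $\tau,\dots,t$, then
$$\|y(t+1)\|\le\|q(\tau)\|+\sqrt\Sigma+\tfrac12\le\|y(\tau)\|+1+\sqrt\Sigma\le r.$$
Part (b) follows by induction. ∎

For bounded trajectories, the standard argument of [1, 2] applies. We include it to keep track of the rate.

**Lemma 13.** *If $\|x_i(t)\|\le R'$ for all $i$ and $t$, then all agents converge to the same minimizer. Moreover, $f(\tilde x_i(T))-f^*\le C/S(T)$, where $C$ may also depend on $R'$.*

*Proof.* Let $G=(1+R')\psi(R')$, let $\bar x$ be the mean state, and put $d_i=x_i-\bar x$. The vector $d(t+1)-A(t)d(t)$ has zero block sum and norm at most $C(\gamma(t)+\theta(t))$. Lemma 2 gives $\sum_t\|d(t)\|^2\le C$, and hence $\sum_t\gamma(t)\|d(t)\|\le C$.

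For any minimizer $z$, we have $\langle v_i,\bar x-z\rangle\ge f_i(\bar x)-f_i(z)-2G\|d\|$. Since $\bar x(t+1)=\bar x-(\gamma/N)\sum_iv_i$,
$$\|\bar x(t+1)-z\|^2\le\|\bar x-z\|^2-\frac{2\gamma}N\big(f(\bar x)-f^*\big)+4G\gamma\|d\|+G^2\gamma^2.$$
Thus $\|\bar x(t)-z\|$ converges for every minimizer $z$. Taking $z=x^*$ gives $\sum_t\gamma(t)(f(\bar x(t))-f^*)\le C$. Some subsequence of $\bar x(t)$ therefore converges to a minimizer, and so the whole sequence does. Since $d(t)\to0$, every agent has the same limit. The rate follows from $f(x_i)\le f(\bar x)+NG\|d\|$ and Jensen's inequality. ∎

We now insert sparse, deep drops into the standard sequence $\gamma_0(t)=1/(\sqrt{t+3}\,\ln(t+3))$. Given a positive function $\delta$, put $\tau_1=4$. Let $\tau_{k+1}$ be the least integer greater than $\tau_k$ with $\gamma_0(\tau_{k+1}/2)\le\delta(\tau_k)$. The *staircase sequence* is
$$\gamma(t)=\min\big(\{\gamma_0(t)\}\cup\{\delta(\tau_k):\tau_k\le t\}\big).\tag{7}$$

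**Lemma 14.** *Sequence (7) satisfies Assumption 4. For each $T\ge4$, either $S(T)\ge T\gamma_0(T)$, or there is $\tau\in[4,T]$ with*
$$\delta(\tau)<\gamma_0(T),\qquad S(T)\ge\max\{\tau\gamma_0(\tau)/4,\ T\delta(\tau)\}.\tag{8}$$

*Proof.* The sequence is nonincreasing and at most $\gamma_0$, so it is square-summable. If $t\ge\tau_k/2$, then $\gamma_0(t)\le\delta(\tau_j)$ for all $j<k$. Hence $\gamma=\gamma_0$ on $[\tau_k/2,\tau_k)$, and $S(\tau_k)\ge\tau_k\gamma_0(\tau_k)/4\to\infty$.

For $\tau_k\le T<\tau_{k+1}$, the same observation gives $\gamma(T)=\min\{\gamma_0(T),\delta(\tau_k)\}$. Now use $S(T)\ge T\gamma(T)$ and take $\tau=\tau_k$. ∎

**Theorem 15** (upper bound). *Let $b\ge1/2$, and use (7) with $\delta(t)=(t\ln^2t)^{-b}$. For every $K$ in (1) and every $R$, all agents in every $(\psi,R)$-run converge to a common minimizer, and*
$$f(\tilde x_i(T))-f^*\le C\,T^{-1/(2b+1)}\ln^2T,\qquad T\ge4.$$
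*The constant is independent of the run and its dimension.*

*Proof.* Put $U(t)=\max_{s\le t}\ln Y(s)$. Since $\lambda(Y)\le C(1+\ln Y)^b$, Lemma 12(a) gives
$$U(t)\le C+Ct\ln(e+U(t)).$$
For $t\ge2$, this implies $U(t)\le Ct^2$, and substituting back gives $U(t)\le Ct\ln t$. Therefore
$$\gamma(\tau_k)\lambda(Y(\tau_k))\le C(\ln\tau_k)^{-b}\longrightarrow0$$
uniformly over runs. Lemma 12(b) applies at some fixed $\tau_k$. The states are thus uniformly bounded, and Lemma 13 applies.

It remains to show that $S(T)\ge cT^\rho/\ln^2T$, where $\rho=1/(2b+1)\le1/2$. This is clear if $S(T)\ge T\gamma_0(T)$. Otherwise, take the geometric mean of the two bounds in (8), with weights $2b\rho$ and $\rho$:
$$S(T)\ge c\Big(\frac{\sqrt\tau}{\ln\tau}\Big)^{2b\rho}\Big(\frac T{\tau^b\ln^{2b}\tau}\Big)^{\rho}=\frac{cT^\rho}{(\ln\tau)^{4b\rho}}\ge\frac{cT^\rho}{\ln^2T}.\qquad∎$$

**Corollary 16** (optimal exponent). *Let $\psi$ be given by (1). Consider the numbers $a$ for which some bounded positive sequence gives $\mathcal E_{\psi,R}(T)=O(T^{-a})$ for every $R$. Their supremum is*
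$$\min\Big\{\frac12,\ \frac1{2b+1}\Big\}.$$

*Proof.* For $b\ge1/2$, combine Theorems 9 and 15. For $b<1/2$, the sequence designed for $b=1/2$ still applies. In the other direction, Lemma 7 with $E=\{0,\dots,T-1\}$ gives the classical bound $\mathcal E_{\psi,2}(T)\ge1/(4\sqrt T)$. ∎

*Remark 17.* It is essential that one sequence serve all $R$. If $\psi$ and $R$ are both known, a sufficiently small multiple of $\gamma_0$ meets the condition of Lemma 12(b) at $t_*$ and gives $O(\ln T/\sqrt T)$. Also, the constant in Theorem 15 can be very large, since the states may grow until a sufficiently deep drop occurs.

### 3.4. Polynomial Growth

Under Assumption 4, lower bounds can be witnessed by one fixed scalar problem.

**Lemma 18.** *Let Assumption 4 hold. For each integer $k\ge1$, there are a convex 1-Lipschitz $F:\mathbb R\to\mathbb R$ and a trajectory of (3) whose error is at least $cS(T)^{-1-2/k}$ for all $T\ge1$.*

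*Proof.* Let $F(0)=0$ and $F'(x)=\operatorname{sign}(x)\min\{1,|x|^{k+1}\}$. Choose $x(0)\in(0,1]$ with $\gamma(0)x(0)^k\le1/(2k)$. The iterates $x(t+1)=x(t)(1-\gamma(t)x(t)^k)$ are positive and decreasing. Since $(1-a)^{-k}\le1+2ka$ for $0\le a\le1/(2k)$,
$$x(T)^{-k}\le x(0)^{-k}+2kS(T).$$
The error is at least $F(x(T))=x(T)^{k+2}/(k+2)$, which gives the claim. ∎

**Theorem 19** (polynomial growth).

*(a) Let $p>0$ and let Assumption 4 hold. Suppose that all trajectories with $f_i(x)=|x|^{2+p}/(2+p)$ on $\mathbb R$ are bounded. Then, for every $\varepsilon>0$, one scalar trajectory with 1-Lipschitz objectives has error at least $(\ln\ln T)^{-1/2-\varepsilon}$ for infinitely many $T$.*

*(b) Use (7) with $\delta(t)=\exp(-t^t)$. For every $\psi(r)=K(1+r)^p$ with $K\ge1$ and $p>0$, and every $R$, all agents in every $(\psi,R)$-run converge to a common minimizer, and*
$$f(\tilde x_i(T))-f^*\le(\ln\ln T)^{-1/2+o(1)}.$$

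*Proof.* (a) Put $\omega=1+p/2$. Suppose that $\gamma(t)\ge\exp(-\omega^t)$ for all large $t$. Then $\gamma(t)\ge2\exp(-C_1\omega^t)$ for all $t$ and some $C_1>0$.

If $\ln|x(t)|\ge(2C_1/p)\omega^t$ in (3), then $\gamma(t)|x(t)|^p\ge2|x(t)|^{p/2}$, and so
$$|x(t+1)|=(\gamma(t)|x(t)|^p-1)|x(t)|\ge|x(t)|^\omega.$$
By induction, a large initial state gives an unbounded trajectory, contrary to the hypothesis.

Hence $\gamma(\tau)<\exp(-\omega^\tau)$ for infinitely many $\tau$. For these $\tau$ and $T=\lceil\exp(\omega^\tau)\rceil$, monotonicity and the Cauchy–Schwarz inequality give
$$S(T)\le S(\tau)+T\gamma(\tau)\le C\sqrt\tau+2\le C\sqrt{\ln\ln T}.$$
Apply Lemma 18 with $k>1/\varepsilon$.

(b) Here $\lambda(Y)\le CY^p$. Lemma 12(a) gives $\ln Y(t+1)\le(1+p)\ln Y(t)+C$, so $\ln Y(t)\le C(1+p)^t$. Thus $\gamma(\tau_k)\lambda(Y(\tau_k))\to0$, and Lemmas 12(b) and 13 apply.

It remains to bound $S(T)$ from below. The first alternative of Lemma 14 is more than sufficient. In the second, $\delta(\tau)<T^{-1/2}$ forces $\tau^\tau>\frac12\ln T$. Hence $\tau\ge(\ln\ln T)^{1-o(1)}$, and (8) gives $S(T)\ge(\ln\ln T)^{1/2-o(1)}$. ∎

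## 4. Analytical Example

Reading $x^2$ as $\|x\|^2$, Example 1 of [1] gives every agent the objective
$$F(x)=\tfrac12\|x\|^2\ln(1+\|x\|^2)+\|x\|^2,\qquad x\in\mathbb R^3.$$
Its gradient is $\mu(\|x\|)x$, where
$$2\ln r\le\mu(r)=2+\ln(1+r^2)+\frac{r^2}{1+r^2}\le5\ln(e+r).$$
The gradient is therefore neither bounded nor of linear growth, but (1) holds with $b=1$ and $K=5$. Theorem 15 gives the rate $O(T^{-1/3}\ln^2T)$ on the whole class $b=1$. Under Assumption 4, merely keeping this one example bounded already rules out a larger exponent on Lipschitz problems.

**Proposition 20.** *For this example, the following statements hold.*

*(a) If $\gamma(t)\ge2/t$ for all large $t$, then (2) diverges from every sufficiently large common initial state. This covers all steps $\gamma(t)\sim ct^{-a}$ with $a<1$.*

*(b) Suppose that Assumption 4 holds and all trajectories of the example are bounded. Then, for every $\varepsilon>0$, one scalar trajectory with 1-Lipschitz objectives and the same steps has error at least $T^{-1/3-\varepsilon}$ for infinitely many $T$.*

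*(c) With the network of [1, Section 4] and its steps $\gamma(t)=10^{-4}/(t+d)$, $d>0$, the example converges from every initial state.*

*Proof.* (a) Choose $C_1$ with $\gamma(t)(t+C_1)\ge2$ for all $t\ge0$. If $\ln\|x(t)\|\ge t+C_1$ in (3), then $\gamma(t)\mu(\|x(t)\|)\ge4$. Hence $\|x(t+1)\|\ge3\|x(t)\|$, and induction proves divergence.

(b) By (a), $\gamma(\tau)<2/\tau$ for infinitely many $\tau$. For $T=\lceil\tau^{3/2}\rceil$, this gives $S(T)\le C\sqrt\tau+2T/\tau\le CT^{1/3}$. Apply Lemma 18 with $k$ large.

(c) The gain is $0.005$ and the largest weighted degree is $2.5$, so we may take $\eta=0.9875$. Since $x^*=0$, we have $\lambda(r)=10\ln(e+r)$. With $\ell(t)=\ln Y(t)$,
$$\gamma(t)\lambda(Y(t))\le10^{-3}(\ell(t)+2)/t,\qquad t\ge1.$$
If $\ell(t)>t$ for all large $t$, Lemma 12(a) gives $\ell(t+1)-\ell(t)\le0.7\,\ell(t)/t$ eventually. Then $\ell(t)=O(t^{0.7})$, a contradiction. Thus $\gamma(\tau)\lambda(Y(\tau))\le0.002<\eta/8$ for arbitrarily large $\tau$, and Lemmas 12(b) and 13 apply. ∎

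Part (c) justifies the convergence observed in [1]. By Lemma 7 with $E=\emptyset$, however, those steps have worst-case error at least $c/\ln T$ even on Lipschitz problems.

## 5. Conclusion and Future Work

With staircase step-sizes, the convergence theorem of [1] extends to subgradients of any polynomial growth. When one predetermined sequence must serve all initial states, the exponent $1/2$ survives under growth $\|x\|\ln^b\|x\|$ exactly when $b\le1/2$. Beyond that point, the optimal exponent is $1/(2b+1)$.

Three questions remain open here: the exact logarithmic factor in Theorem 15, the optimal exponent for nonmonotone steps in a fixed dimension, and whether Theorem 19(a) needs Assumption 4.
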